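\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\opt{\textnormal{OPT}}

\title{A smoothed analysis of branch-and-bound\\ for robust matroid problems with few scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We analyze oracle-based branch-and-bound for min-max-robust
  combinatorial optimization with a fixed number~$m\ge2$ of scenarios.
  The costs are chosen by an adversary in~$[0,1]^n$ and then perturbed
  by independent Gaussians of standard deviation~$\sigma$. For every
  matroid, and more generally for every 0/1 polytope whose edges have
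  bounded Hamming length, we show that best-bound search generates
  polynomially many nodes with probability tending to one, provided
  that $\sigma=\Omega(1/\sqrt{\log n})$. This holds for all rules that
  branch on fractional variables. For constant~$\sigma$, the number of
  nodes is~$n^{O(m)}$. Both statements are tight already for spanning
  trees in multigraphs: no polynomial bound holds for
  $\sigma=o(1/\sqrt{\log n})$, and purely Gaussian instances can
  require $n^{m-1-o(1)}$ nodes. The upper bounds also apply to binary
  programs with a fixed number of inequality constraints, when both
  objective and constraints are perturbed. For these programs,
  polynomial tree sizes were known in average-case models. The main
  tool is a relaxation restricted to points of logarithmically large
  entropy.
\end{abstract}

\section{Introduction}

Robust optimization asks for a solution that performs well in each of a
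given set of scenarios. For combinatorial problems, this usually
destroys tractability: the minimum spanning tree problem becomes NP-hard
with only two scenarios~\cite{KY}. Nevertheless, instances with few
scenarios are often solved quickly by branch-and-bound. In this paper,
we investigate when such behavior can be guaranteed.

We start from a certain problem
\begin{equation}\label{P}\tag{P}
  \min\;\{c^\top x\mid x\in X\},
\end{equation}
where $\emptyset\ne X\subseteq\{0,1\}^n$ is accessible through an oracle
solving~\eqref{P} for any~$c$. Given scenarios $(b_j,c_j)\in\R^{n+1}$
for $j=1,\dots,m$, its robust counterpart is
\begin{equation}\label{R}\tag{R}
  \min\;\{f(x)\mid x\in X\},\qquad
  f(x):=\max_{j=1,\dots,m}\;c_j^\top x+b_j .
\end{equation}
In the worst case, polynomially many oracle calls do not suffice to
solve~\eqref{R}; see~\cite{Buchheim}. Bettiol, Buchheim, De~Santis, and
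Rinaldi~\cite{BBDR} therefore devised a branch-and-bound algorithm,
called \texttt{BB-SD}, in which the relaxation
\begin{equation}\label{C}\tag{C}
  \min\;\{f(x)\mid x\in P\},\qquad P:=\conv(X),
\end{equation}
is solved at each node by simplicial decomposition. On their random
spanning tree instances with ten scenarios, the average number of nodes
grows only from about $700$ to about $90\,000$ as the number of edges
grows from $190$ to~$1770$. Instances with more scenarios are much
harder. Random perturbations of the scenarios appear in~\cite{BBDR} as a
remedy against cycling, but the size of the tree is not analyzed there.

We show that Gaussian perturbations also control the size of the tree.
Following the idea of smoothed analysis~\cite{ST}, we let an adversary
choose $X$, the constants~$b_j$, and cost vectors in~$[0,1]^n$. Every
cost coefficient then receives independent Gaussian noise of standard
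deviation~$\sigma$. Our only assumption on~$X$ is that adjacent vertices
of~$P$ differ in at most $\ell$ coordinates. This holds with $\ell=1$
for $X=\{0,1\}^n$ and with $\ell=2$ for the bases of any matroid, in
particular for spanning trees. For fixed $m\ge2$ and~$\ell$, we prove
that best-bound search needs polynomially many nodes and oracle calls,
with probability $1-o(1)$, as soon as
\[
  \sigma=\Omega\big(1/\sqrt{\log n}\big).
\]
For constant~$\sigma$, the bound is $n^{O(\ell^2m)}$, and its exponent
does not depend on~$\sigma$ (Theorem~\ref{thm:main}). Only the
differences between the scenarios have to be bounded, so that an
arbitrary nominal cost vector may be added to all of them. The result
thus covers the spanning tree benchmark of~\cite{BBDR} if the random
unit vectors used there are replaced by Gaussian vectors.

Both the noise level and the linear dependence on~$m$ are optimal for
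branching on variables. For $\sigma=o(1/\sqrt{\log n})$, we give
spanning tree instances on which all branch-and-bound trees have
superpolynomial size (Theorem~\ref{thm:noise}). For purely Gaussian
costs on a path with doubled edges, all trees have at least
$n^{m-1-o(1)}$ nodes (Theorem~\ref{thm:scen}). Again, both statements
hold with probability~$1-o(1)$.

The closest earlier work deals with random binary programs having a
fixed number of constraints. Building on the integrality gap bounds of
Lueker~\cite{Lueker} and of Dyer and Frieze~\cite{DF}, Dey, Dubey, and
Molinaro~\cite{DDM} proved that best-bound search has polynomial tree
size, with good probability, on packing programs with uniformly
distributed coefficients. Borst, Dadush, Huiberts, and
Tiwari~\cite{BDHT} obtained the bound $n^{\textnormal{poly}(m)}$ for
centered Gaussian data, and Borst, Dadush, and Mikulincer~\cite{BDM}
treated further distributions. In these results, the underlying set is
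$\{0,1\}^n$ and the columns are identically distributed. Our upper bound
remains valid when some scenarios are turned into constraints. It
therefore includes binary programs with a fixed number of inequalities,
adversarial means, and arbitrary right-hand sides. To our knowledge, no
polynomial smoothed bound for branch-and-bound was known in this case.
With exponentially many constraints, Gaussian noise does not prevent
exponential trees~\cite{DDMlower}. We point out that our failure
probability tends to zero more slowly than the one in~\cite{BDM}, and
that we do not bound the expected size of the tree.

Smoothed polynomial running times are known for algorithms of a
different kind. Beier and V\"ocking~\cite{BV} derive them from
pseudo-polynomial algorithms, with polynomial dependence on~$1/\sigma$.
Pseudo-polynomial algorithms exist for robust spanning trees with
fixed~$m$, see~\cite{ABV}, but they exploit the structure of that
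problem. For matroids given by an oracle, finding a basis of prescribed
weight admits no such algorithm~\cite{DKS}.

The analyses in~\cite{DDM,BDHT,BDM} first estimate the integrality gap
and then count the solutions whose reduced cost lies within the gap. In
our setting, the order of magnitude of the gap depends on $X$ and on the
adversary, so we prescribe the count instead. We restrict~\eqref{C} to
points whose entropy is at least a suitable multiple of $\log n$. Let
$y$ be the optimizer of the restricted problem. With respect to the
associated Lagrangian objective, only polynomially many elements of~$X$
are better than~$y$. On the other hand, $y$ has so many roundings that
one of them is almost as good as~$y$ in all scenarios at once. These two
facts bound the tree. The restricted problem is used only in the
analysis. Counting by maximizing the entropy of the marginals is a known
technique~\cite{BH,AOV}, and the sources of our other tools are given
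where they are used.

Section~\ref{sec:model} specifies the algorithm and the perturbation
model. The restricted relaxation is studied in
Section~\ref{sec:entropy}, and its solution is rounded in
Section~\ref{sec:round}. In Section~\ref{sec:tree}, we derive the upper
and lower bounds on the tree size. Open questions are collected in
Section~\ref{sec:concl}.

\section{The algorithm and the perturbation model}\label{sec:model}

Let $C\in\R^{m\times n}$ have rows $c_1^\top,\dots,c_m^\top$, where
$m\ge2$. In order to include side constraints, we choose a non-empty set
$O\subseteq\{1,\dots,m\}$ of objective rows, with incidence
vector~$\one_O$, and consider
\begin{equation}\label{RS}\tag{RS}
  \opt:=\min\;\{z\mid Cx+b\le z\one_O,\ x\in X\}.
\end{equation}
For $O=\{1,\dots,m\}$, this is Problem~\eqref{R}. For $|O|=1$ and
$X=\{0,1\}^n$, it is a binary program with $m-1$ inequality constraints.
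Infeasible problems have value~$\infty$.

A \emph{node} is a face of~$P$ obtained by fixing some variables. Its
\emph{bound} is the value of~\eqref{RS} with $X$ replaced by this face,
and it is computed when the node is created. A node becomes a leaf if
its relaxation is infeasible, if the computed optimizer is binary, or if
its bound is no better than the best known solution. Otherwise, we
branch on a variable that is fractional in the computed optimizer. The
choice of this variable may depend on the data in any way. We use two
standard facts. In every completed tree, all leaves have bound at
least~$\opt$. In \emph{best-bound search}, which always selects an open
node of smallest bound, all branched nodes have a finite bound of at
most~$\opt$.

We say that $X$ has \emph{edge length} at most~$\ell$ if adjacent
vertices of~$P$ differ in at most $\ell$ coordinates. The vector~$b$ is
arbitrary, and
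\[
  C=\bar C+\sigma G,
\]
where $\bar C$ is fixed and $G$ is a standard Gaussian matrix, i.e., it
has independent $N(0,1)$ entries. The \emph{spread} of the instance is
\[
  \kappa:=\frac1\sigma\,\max_{i,j,j'}\;|\bar C_{ji}-\bar C_{j'i}|.
\]
If all entries of~$\bar C$ belong to~$[0,1]$, then $\kappa\le1/\sigma$.
If all scenarios are perturbations of one nominal vector,
then~$\kappa=0$.

Throughout, we write $\nu:=\ln n$ and assume that $n$ is large. An event
holds \emph{with high probability} if its probability is $1-o(1)$. All
asymptotic estimates may depend on the parameters declared to be fixed,
which always include $m$ and~$\ell$. They are uniform in all other data,
in particular in $X$, $\bar C$, and~$b$. We denote the Euclidean norm
by~$\|\cdot\|$, the all-ones vector by~$\one$, and the standard simplex
in~$\R^m$ by~$\Delta$. In Sections~\ref{sec:entropy}
and~\ref{sec:round}, we scale the data so that $\sigma=1$, and we assume
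that $X$ has edge length at most~$\ell$ and that $\kappa=O(\sqrt\nu)$.

\section{An entropy-constrained relaxation}\label{sec:entropy}

\subsection{General approach}

For $x\in[0,1]^n$, define
\[
  H(x):=\sum_{i=1}^n h(x_i),\qquad h(t):=-t\ln t-(1-t)\ln(1-t).
\]
By subadditivity of entropy, every non-empty set $Y\subseteq X$ with
barycenter~$x$ satisfies
\begin{equation}\label{eq:subadd}
  \ln|Y|\le H(x).
\end{equation}
We fix a constant $a>0$, to be chosen later, and set
\[
  K:=a\nu,\qquad \eps:=n^{-2\ell-4},\qquad Q:=\{x\in P\mid H(x)\ge K\}.
\]
If $\max_PH\le K$, then $|X|\le n^a$, and all trees have polynomial
size. So we assume $\max_PH>K$.

A vector $w\in\R^n$ is called \emph{regular} if there are $\tau\ge\eps$
and $y\in P$ such that $H(y)=K$ and $y$ minimizes $w^\top x-\tau H(x)$
over~$P$. The regular vectors form a $\sigma$-compact set, being a
projection of a closed set of triples~$(w,y,\tau)$.

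\begin{lemma}\label{lem:basic}
  Let $w$ be regular, with $y$ and $\tau$ as above. Then
  \begin{equation}\label{eq:strong}
    w^\top(x-y)\ge\tau\,(H(x)-K)+2\tau\|x-y\|^2\qquad\forall\,x\in P.
  \end{equation}
  The point $y=y(w)$ is the unique minimizer of $w^\top x$ over~$Q$, and
  the map $w\mapsto y(w)$ is Lipschitz on the set of regular vectors. At
  most $e^{K+2}$ points $v\in X$ satisfy $w^\top v\le w^\top y+2\eps$.
\end{lemma}
\begin{proof}
  Inequality~\eqref{eq:strong} follows from the optimality of~$y$ and
  $h''\le-4$. For $x\in Q$, it gives $w^\top(x-y)\ge2\eps\|x-y\|^2$,
  which shows uniqueness. Adding this inequality for two regular vectors
  $w,w'$ with minimizers $y,y'$ yields
  $(w-w')^\top(y'-y)\ge4\eps\|y'-y\|^2$, and hence the Lipschitz
  property. Finally, the barycenter~$x$ of the points counted in the
  last statement has $H(x)\le K+2$ by~\eqref{eq:strong}, so
  that~\eqref{eq:subadd} applies.
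\end{proof}

The perturbation makes all convex combinations of the scenarios regular.
To see this, let $\mathcal D$ be the set of vectors in $\{0,\pm1\}^n$
with at most $\ell$ non-zero entries. It contains all edge vectors
of~$P$ and has $O(n^\ell)$ elements.

\begin{lemma}\label{lem:regular}
  With high probability, all entries of~$G$ have absolute value at most
  $2\sqrt\nu$, and the following holds for all $\lambda\in\Delta$ and
  $w=C^\top\lambda$:
  \begin{itemize}
  \item[(i)] the vectors $u\in\mathcal D$ with $|w^\top u|\le n^2\eps$
    span a space of dimension less than~$2m$,
  \item[(ii)] $w$ is regular.
  \end{itemize}
\end{lemma}
\begin{proof}
  The bound on the entries fails with probability at most $2m/n$. If it
  holds, then
  \[
    |(\lambda-\lambda')^\top Cu|
    \le\ell(\kappa+4\sqrt\nu)\|\lambda-\lambda'\|_1
    \le n\|\lambda-\lambda'\|_1
  \]
  for $u\in\mathcal D$ and $\lambda,\lambda'\in\Delta$, because the
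  entries of $\lambda-\lambda'$ sum to zero. Choose an $n\eps$-net
  of~$\Delta$ in the $1$-norm with $O((n\eps)^{-m})$ points. If~(i)
  fails, then some point~$\lambda$ of the net and some linearly
  independent $u_1,\dots,u_{2m}\in\mathcal D$ satisfy
  $|\lambda^\top Cu_i|\le2n^2\eps$ for all~$i$. The joint density of
  these $2m$ Gaussians is~$O(1)$, since $\|\lambda\|^2\ge1/m$ and the
  Gram determinant of the~$u_i$ is a positive integer. The union bound
  thus gives a probability of
  \[
    O\big((n\eps)^{-m}\,n^{2m\ell}\,(n^2\eps)^{2m}\big)=O(n^{-m}).
  \]

  It remains to derive~(ii) from~(i). Let $y$ minimize $w^\top x$
  over~$Q$. As $\max_PH>K$, there is a Lagrange multiplier $\tau\ge0$
  such that $y$ minimizes $w^\top x-\tau H(x)$ over~$P$ and
  $\tau H(y)=\tau K$. Suppose $\tau<\eps$, and let $v_0$ minimize
  $w^\top x$ over~$X$. Then $w^\top(y-v_0)\le\eps K$. Write $y-v_0$ as a
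  non-negative combination of the edge vectors~$u$ leaving~$v_0$. They
  all have $w^\top u\ge0$, so those with $w^\top u>n^2\eps$ have total
  weight at most~$K/n^2$. By~(i), the others together involve at most
  $2m\ell$ coordinates. Hence $H(y)\le2m\ell+n\,h(K/n^2)=O(1)$,
  contradicting $y\in Q$.
\end{proof}

\subsection{Conditioning on the multipliers}

For the analysis, we draw a vector~$b'$ uniformly from
$b+[\eps,2\eps]^m$, independently of~$C$, and consider the convex
problem
\begin{equation}\label{CE}\tag{CE}
  \min\;\{z\mid Cx+b'\le z\one_O,\ x\in Q\}.
\end{equation}
We call $\lambda\in\Delta$ a \emph{multiplier} if $w=C^\top\lambda$ is
regular and there are $z\in\R$ and $s\in\R^m_+$ with
\begin{equation}\label{eq:kkt}
  Cy(w)+b'+s=z\one_O,\qquad\lambda^\top s=0 .
\end{equation}
If the event of Lemma~\ref{lem:regular} holds and~\eqref{CE} is
feasible, then a multiplier exists. Indeed, for the optimal value~$z$,
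the point $z\one_O-b'$ lies on the boundary of $CQ+\R^m_+$, and we can
take a normalized inner normal at this point.

For a \emph{fixed} $\lambda\in\Delta$, Condition~\eqref{eq:kkt} involves
$C$ only through $w$ and~$Cy$, where $y=y(w)$. Most of the randomness
of~$C$ survives conditioning on these two vectors. To describe it, let
$d:=m-1$, let the columns of $B\in\R^{m\times d}$ be an orthonormal
basis of~$\lambda^\perp$, and let $\Pi$ be the orthogonal projection
onto~$y^\perp$. The matrix $B^\top G$ is independent of~$w$. Given~$w$,
revealing $Cy$ is the same as revealing $B^\top Gy$. Conditionally on
$(w,Cy)$, with $w$ regular, we may therefore write
\begin{equation}\label{eq:cond}
  G=\tilde G+BZ\Pi .
\end{equation}
Here $\tilde G=(I-BB^\top)G+BB^\top G(I-\Pi)$ is determined by $(w,Cy)$
and has rank at most two, and $Z\in\R^{d\times n}$ is standard Gaussian.
The matrix $I-\one\lambda^\top$ maps $\R^m$ onto~$\lambda^\perp$ and
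fixes this subspace. Consequently, for all $u\in\R^n$,
\begin{equation}\label{eq:split}
  Cu=(w^\top u)\,\one+B(M+Z\Pi)u,\qquad
  M:=B^\top(I-\one\lambda^\top)(\bar C+\tilde G).
\end{equation}

The actual multiplier depends on~$C$. The next lemma transfers estimates
for fixed~$\lambda$ to it, without a union bound. The argument is of
Kac--Rice type~\cite{AW}. We use the area formula~\cite{EG}: for a
Lipschitz map $\Psi\colon\R^m\to\R^m$ and a Borel function $g\ge0$,
\[
  \int g(t)\,|\det D\Psi(t)|\,dt=\int\sum_{t\in\Psi^{-1}(\beta)}g(t)\,d\beta .
\]
We also use that every polynomial~$\phi$ of degree at most~$k$ in
jointly Gaussian variables satisfies
\begin{equation}\label{eq:hyper}
  (\E\phi^2)^{1/2}\le3^k\,\E|\phi| .
\end{equation}
This follows by H\"older's inequality from the hypercontractive bound
$(\E\phi^4)^{1/4}\le3^{k/2}(\E\phi^2)^{1/2}$; see~\cite[Chapter~5]{Janson}.

\begin{lemma}\label{lem:cond}
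  Let $\mathcal B$ be a Borel set of pairs $(\lambda,C)$. Assume that,
  for each fixed $\lambda\in\Delta$,
  \[
    \Pr\big[(\lambda,C)\in\mathcal B\;\big|\;w,\,Cy(w)\big]\le\delta
  \]
  almost surely on the event that $w=C^\top\lambda$ is regular. Then the
  probability that some multiplier~$\lambda$ satisfies
  $(\lambda,C)\in\mathcal B$ is at most $9^m\sqrt\delta$.
\end{lemma}
\begin{proof}
  We first show that, for each~$C$ and almost all~$b'$, at most one
  triple $(\lambda,z,s)$ solves~\eqref{eq:kkt}. Let $\zeta(b')$ be the
  value of~\eqref{CE}, which is a convex function of $b'\in\R^m$. A
  solution of~\eqref{eq:kkt} has $\zeta(b')\le z$. Since $y(w)$
  minimizes $w^\top x$ over~$Q$, it also satisfies
  \[
    (\zeta(b'')-z)\,\lambda^\top\one_O\ge\lambda^\top(b''-b')
    \qquad\text{whenever }\zeta(b'')<\infty .
  \]
  If $b'$ is interior to the domain of~$\zeta$, it follows that
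  $\lambda^\top\one_O>0$, that $z=\zeta(b')$, and that
  $\lambda/\lambda^\top\one_O$ is a subgradient of~$\zeta$ in~$b'$.
  Almost every point of the domain is an interior point at which $\zeta$
  is differentiable. This proves the claim.

  Extend $y(\cdot)$ to a Lipschitz map on~$\R^n$. For a non-empty
  $J\subseteq\{1,\dots,m\}$, let $T_J$ be the set of triples
  $(\lambda,z,s)\in\Delta\times\R\times\R^m_+$ in which $\lambda$ has
  support~$J$ and $s$ vanishes on~$J$. This set has dimension~$m$, and
  \eqref{eq:kkt} reads
  \[
    b'=\Psi_C(\lambda,z,s):=z\one_O-s-Cy(C^\top\lambda).
  \]
  Let $\varphi$ be the density of~$b'$. By the area formula and Fubini's
  theorem, the expected number of solutions of~\eqref{eq:kkt} with
  $(\lambda,C)\in\mathcal B$ is
  \begin{equation}\label{eq:rice}
    \sum_J\int_{T_J}\E\Big[1_{\{w\text{ regular}\}}\,
    1_{\mathcal B}(\lambda,C)\,|\det D\Psi_C|\;\varphi(\Psi_C)\Big]\,
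    d(\lambda,z,s).
  \end{equation}
  Without the factor~$1_{\mathcal B}$, this expression is at most one,
  by the first part of the proof.

  Now fix $(\lambda,z,s)$. As $w$ has a density, $y(\cdot)$ is almost
  surely differentiable in~$w$. The derivative of~$\Psi_C$ with respect
  to~$\lambda$ is then a restriction of $-C\,Dy(w)\,C^\top$. Given
  $(w,Cy)$, the factor $\varphi(\Psi_C)$ is constant, $C$ is Gaussian,
  and $\det D\Psi_C$ is a polynomial in~$C$ of degree at most~$2m$. The
  Cauchy--Schwarz inequality and~\eqref{eq:hyper} yield
  \[
    \E\big[1_{\mathcal B}\,|\det D\Psi_C|\;\big|\;w,Cy\big]
    \le9^m\sqrt\delta\;\E\big[|\det D\Psi_C|\;\big|\;w,Cy\big].
  \]
  Hence \eqref{eq:rice} is at most $9^m\sqrt\delta$.
\end{proof}

\section{Rounding the relaxed solution}\label{sec:round}

In view of~\eqref{eq:split}, we look for $v\in X$ such that
$w^\top v\le w^\top y$ and $(M+Z\Pi)(v-y)$ is very small. We first
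construct a large family of candidates, and then show that one of them
is likely to succeed.

\subsection{A random walk along edge directions}

The following procedure is a variant of randomized pipage
rounding~\cite{CVZ}, analyzed by a concave estimator as in~\cite{HO}.
Preserving linear equations during such a walk is familiar from iterated
randomized rounding; see, e.g.,~\cite{Bansal,BN}.

\begin{lemma}\label{lem:walk}
  Let $x\in P$ and $q_1,\dots,q_p\in\R^n$, and set $k:=(p+1)\ell$. There
  are random points $x'\in P$ and $\hat v\in X$ with $\E x'=x$ and
  $\E[\hat v\mid x']=x'$ such that
  \begin{itemize}
  \item[(i)] $q_j^\top x'=q_j^\top x$ for $j=1,\dots,p$, and
    $\|\hat v-x'\|_1\le k$,
  \item[(ii)] $\Pr[\hat v_i=1\ \forall\,i\in F]\le\prod_{i\in F}x_i^{1/k}$
    for all $F\subseteq\{1,\dots,n\}$,
  \item[(iii)] $\ln\E\exp(u^\top(\hat v-x))\le
    \frac k2\sum_ix_iu_i^2e^{k|u_i|}$ for all $u\in\R^n$.
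  \end{itemize}
  In particular, the variance of $u^\top\hat v$ is at most
  $k\sum_ix_iu_i^2$.
\end{lemma}
\begin{proof}
  Start in~$x$. As long as the smallest face containing the current
  point has dimension greater than~$p$, choose $p+1$ linearly
  independent edge vectors of this face. Some non-zero linear
  combination of them is orthogonal to all~$q_j$, and it has at most $k$
  non-zero entries. Move along this direction or its negative to the
  relative boundary of the face, with probabilities that preserve the
  mean. Each step lowers the dimension. We thus reach a point~$x'$ in a
  face of dimension at most~$p$, on which at most $p\ell$ coordinates
  are non-constant. Continue in the same way along single edge vectors
  until a vertex~$\hat v$ is reached. This shows~(i).

  Let $g_1,\dots,g_n$ be non-negative affine functions on~$[0,1]$. The
  product $\prod_ig_i(x_i)^{1/k}$ is concave along each direction with
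  at most $k$ non-zero entries, since the geometric mean is concave.
  Therefore
  \[
    \E\prod_ig_i(\hat v_i)^{1/k}\le\prod_ig_i(x_i)^{1/k}.
  \]
  For~(ii), take $g_i(t)=t$ if $i\in F$ and $g_i=1$ otherwise.
  For~(iii), take $g_i(t)=1+t(e^{ku_i}-1)$ and use $\ln(1+t)\le t$ and
  $e^t-1-t\le\frac12t^2e^{|t|}$. The variance bound follows by scaling
  $u$ to zero.
\end{proof}

\subsection{Matching all scenarios simultaneously}

The entropy of~$y$ may come from about $\ln n$ coordinates close
to~$\frac12$, or from many coordinates that are almost integral. In the
latter case, a rounding deviates from the nearest binary point in only a
few positions, and these have to compensate for an error of
order~$\sqrt\nu$. The proof of the next lemma therefore begins by
selecting the coordinates whose randomness will be used.

\begin{lemma}\label{lem:hit}
  Fix integers $d\ge1$ and $r\ge0$ and numbers $\gamma\ge1$ and
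  $\gamma_0\ge0$. Set
  \[
    k:=(r+6)\ell,\qquad a:=512\,k^2(d+\gamma).
  \]
  Let $w$ be regular and $y=y(w)$. Let $M=M_0+M_1\in\R^{d\times n}$,
  where the columns of~$M_0$ have norm at most~$\gamma_0$, the columns
  of~$M_1$ have norm at most $\gamma\sqrt\nu$, and $M_1$ has rank at
  most~$r$. Let $\Pi$ be the orthogonal projection onto a linear
  hyperplane, and let $Z\in\R^{d\times n}$ be standard Gaussian. Then,
  with high probability, some $v\in X$ satisfies
  \[
    w^\top v\le w^\top y\qquad\text{and}\qquad\|(M+Z\Pi)(v-y)\|\le\eps .
  \]
\end{lemma}
\begin{proof}
  \emph{Step 1: the starting point.} Let $v_0$ minimize $w^\top x$
  over~$X$. By~\eqref{eq:strong}, every point between $y$ and~$v_0$ has
  entropy at most~$K$. Applying this to the midpoint and using
  $h(t)\ge t$ on $[0,\frac12]$, we get $\|y-v_0\|_1\le2K$. Define
  \[
    x:=(1-\nu^{-3})\,y+\nu^{-3}v_0 .
  \]
  Then $\|x-y\|_1=O(\nu^{-2})$ and $(1-\nu^{-3})K\le H(x)\le K$. The
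  statement of the lemma is invariant under complementing variables, so
  we may assume $x\le\frac12\one$. In particular,
  $V:=\sum_ix_i\le K$.

  \medskip\noindent\emph{Step 2: selecting coordinates.} Let
  $L_i:=\min\{\ln(1/x_i),\nu\}$ and $s(t):=\sum_{i:L_i\ge t}x_i$. We have
  $h(x_i)\le2x_i\ln(1/x_i)\le2x_iL_i+1/n$, so that
  \begin{equation}\label{eq:layers}
    \int_0^\nu s(t)\,dt=\sum_ix_iL_i\ge\tfrac25K .
  \end{equation}
  In the \emph{dense case} $V\ge\nu^{3/4}$, we set
  $\Lambda:=\{1,\dots,n\}$. In the \emph{sparse case} $V<\nu^{3/4}$, let
  $L$ be the smallest number in $[\nu^{1/8},\nu]$ with
  \begin{equation}\label{eq:level}
    s(L)\ge\frac a{16}\sqrt{\nu/L},
  \end{equation}
  and set $\Lambda:=\{i\mid L_i\ge L\}$. The numbers
  satisfying~\eqref{eq:level} form a closed set. This set is non-empty,
  as otherwise the integral in~\eqref{eq:layers} would be at most
  $\nu^{7/8}+K/8$. The same estimate shows
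  $\sum_{i\notin\Lambda}x_iL_i\le\int_0^Ls(t)\,dt\le\nu^{7/8}+K/8$.
  Writing $s:=\sum_{i\in\Lambda}x_i$, we obtain in both cases
  \begin{equation}\label{eq:mass}
    64k^2\le\frac a{16}\le s\le K,\qquad
    \sum_{i\in\Lambda}x_iL_i\ge\frac K4 .
  \end{equation}
  Let $\Pi'$ be the orthogonal projection onto the vectors in the image
  of~$\Pi$ that vanish outside~$\Lambda$. Then
  $\Pi'u=u_\Lambda-(q^\top u)q$, where $u_\Lambda$ is the coordinate
  projection and $q$ is either zero or a unit vector supported
  on~$\Lambda$.

  \medskip\noindent\emph{Step 3: the candidates.} Apply
  Lemma~\ref{lem:walk} to~$x$ with the five vectors $w$, $q$, $\one$,
  $\one_\Lambda$, and $(L_1,\dots,L_n)_\Lambda$, together with $r$
  vectors spanning the row space of~$M_1$. The resulting value of~$k$ is
  the one in the statement. By Jensen's inequality and the variance
  bound, $\E\|M_0(x'-x)\|^2\le k\gamma_0^2V$. Given~$x'$, the variable
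  $w^\top(\hat v-v_0)$ is non-negative and has mean
  $(1-\nu^{-3})\,w^\top(y-v_0)$. By two applications of Markov's
  inequality, the event
  \[
    \|M_0(x'-x)\|^2\le2k\gamma_0^2V\quad\text{and}\quad
    w^\top\hat v\le w^\top y
  \]
  has probability at least $\nu^{-3}/2$. Let $\mu_0$ be the distribution
  of~$\hat v$ conditioned on this event.

  Consider any $v$ in the support of~$\mu_0$, and set $u_v:=\Pi'(v-y)$.
  By Lemma~\ref{lem:walk}(i), the point~$v$ has at most $V+k$ ones,
  between $s-k$ and $s+k$ of them lie in~$\Lambda$, and
  $|q^\top(v-y)|\le k+1$. It follows that
  $(s-k)/4-1\le\|(v-y)_\Lambda\|^2\le2s+k+1\le3s$.
  Using~\eqref{eq:mass}, we derive
  \begin{equation}\label{eq:uv}
    \frac s8\le\|u_v\|^2\le3s,\qquad\|u_v\|_\infty\le2k,\qquad
    \sum_{i\in\Lambda}v_iL_i\ge\frac K4-k\nu\ge\frac K8 .
  \end{equation}
  In both the dense and the sparse case, we moreover have
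  \[
    \|(\Pi-\Pi')(v-y)\|^2\le\sum_{i\notin\Lambda}(v_i-y_i)^2+(k+1)^2
    =O(\nu^{3/4}).
  \]
  We now reveal $Z(\Pi-\Pi')$, which is independent of~$Z\Pi'$. By
  Markov's inequality, with probability $1-O(\nu^{-1/4})$ the points~$v$
  with $\|Z(\Pi-\Pi')(v-y)\|\le\sqrt\nu$ have $\mu_0$-measure at
  least~$\frac12$. Fix such an outcome, and let $\mu$ be $\mu_0$
  conditioned on these points. Then
  \begin{equation}\label{eq:dom}
    \mu(v)\le4\nu^3\Pr[\hat v=v]\qquad\forall\,v\in X.
  \end{equation}

  For $v$ in the support of~$\mu$, define the target
  $t_v:=-(M+Z(\Pi-\Pi'))(v-y)$ and the event
  \[
    \mathcal E_v:=\{\|Zu_v-t_v\|\le\eps\}.
  \]
  It suffices to show that, with high probability, one of these events
  occurs. Since $M_1x'=M_1x$, we have
  $\|t_v\|\le(k\gamma+1)\sqrt\nu+O(\sqrt V+1)$. Hence $\|t_v\|+\eps\le D$,
  where $D:=2k\gamma\sqrt\nu$ in the sparse case and $D=O(\sqrt\nu)$ in
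  the dense case.

  \medskip\noindent\emph{Step 4: single events and pairs.} The event
  $\mathcal E_v$ says that the standard Gaussian vector $Zu_v/\|u_v\|$
  lies in a certain ball of radius at least $\eps/\sqrt{3K}$. All points
  of this ball have squared norm at most $A:=8D^2/s$.
  By~\eqref{eq:mass} in the sparse case, and by $s\ge\nu^{3/4}$ in the
  dense case, we have $A\le\gamma\nu$. As $\eps\ge n^{-k}$, it follows
  that
  \begin{equation}\label{eq:pi}
    \pi_v:=\Pr[\mathcal E_v]\ge n^{-kd-\gamma}.
  \end{equation}
  The variable $N:=\sum_v\mu(v)1_{\mathcal E_v}/\pi_v$ has mean one. By
  Chebyshev's inequality, it is enough to prove $\E N^2\le1+o(1)$. We
  show that, uniformly in~$v$,
  \begin{equation}\label{eq:goal}
    \sum_{v'}\mu(v')R(v,v')\le1+o(1),\qquad
    R(v,v'):=\frac{\Pr[\mathcal E_v\cap\mathcal E_{v'}]}{\pi_v\pi_{v'}} .
  \end{equation}

  Call $v'$ \emph{close} if $u_{v'}$ has distance less than~$\frac14$
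  from the line spanned by~$u_v$. In this case, $(v'-y)_\Lambda$ lies
  within distance~$\frac14$ of the span of $u_v$ and~$q$, and it has
  norm at most~$\sqrt{3s}$. Different patterns~$v'_\Lambda$ lead to
  projections onto this span that are at least $\frac12$ apart. As the
  span has dimension at most two, close points have only $O(s)$
  patterns. By Lemma~\ref{lem:walk}(ii), \eqref{eq:uv},
  and~\eqref{eq:dom}, each pattern has $\mu$-measure at most
  \[
    4\nu^3e^{-K/(8k)}=4\nu^3n^{-64k(d+\gamma)} .
  \]
  Since $R(v,v')\le1/\pi_v$, we derive from~\eqref{eq:pi} that the close
  points contribute $o(1)$ to~\eqref{eq:goal}.

  For any other~$v'$, let $\rho$ be the cosine of the angle between
  $u_v$ and~$u_{v'}$. Then $1-\rho^2\ge1/(48s)$. For two standard
  Gaussian vectors in~$\R^d$ with correlation~$\rho$, the joint density
  at $(\xi,\xi')$ divided by the product of the marginal densities is
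  \[
    (1-\rho^2)^{-d/2}\exp\Big(\frac{2\rho\,\xi^\top\xi'
      -\rho^2(\|\xi\|^2+\|\xi'\|^2)}{2(1-\rho^2)}\Big).
  \]
  The exponent is at most $|\rho|(\|\xi\|^2+\|\xi'\|^2)/2$, so that
  $R(v,v')\le(1-\rho^2)^{-d/2}e^{|\rho|A}$. Define
  \[
    Y(v'):=u_v^\top(v'-x),\qquad\theta:=64D^2/s^2=O(\nu).
  \]
  As $u_v^\top u_{v'}=Y(v')+O(\nu^{-2})$, we obtain
  \begin{equation}\label{eq:ratio}
    |\rho|\le\frac{8|Y(v')|}s+o(1),\qquad
    R(v,v')\le(1-\rho^2)^{-d/2}\,e^{\theta|Y(v')|+o(1)} .
  \end{equation}

  \medskip\noindent\emph{Step 5: large correlations are rare.} Write
  $Y:=Y(\hat v)$. We claim that there is $t_0>0$ with
  $\theta t_0=o(1)$, $t_0/s=o(1)$, and
  \begin{equation}\label{eq:tail}
    \E\big[e^{\theta|Y|}1_{\{|Y|>t_0\}}\big]\le\exp(-\Omega(\nu^{1/16})).
  \end{equation}
  This implies~\eqref{eq:goal}. Indeed, among the points that are not
  close, those with $|Y(v')|\le t_0$ have $R(v,v')\le1+o(1)$
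  by~\eqref{eq:ratio}. By~\eqref{eq:dom} and $1-\rho^2\ge1/(48K)$, the
  remaining ones contribute at most $\nu^{O(1)}$ times the left-hand
  side of~\eqref{eq:tail}.

  In the dense case, take $\beta:=\nu^{1/32}/\sqrt s$ and
  $t_0:=4k\nu^{1/32}\sqrt s$. We have $\theta\sqrt s=O(\nu^{-1/8})$, so
  the two conditions on~$t_0$ hold, and $\theta\le\beta=o(1)$.
  Lemma~\ref{lem:walk}(iii) gives $\E e^{\pm\beta Y}\le e^{3k\beta^2s}$.
  The left-hand side of~\eqref{eq:tail} is thus at most
  \[
    2\exp\big(3k\beta^2s-(\beta-\theta)t_0\big)
    =2\exp\big(-k\nu^{1/16}+o(1)\big).
  \]

  In the sparse case, take $\beta:=L/(4k^2)$ and $t_0:=\nu^{-2}$. The
  conditions on~$t_0$ hold again. By~\eqref{eq:level} and the choice
  of~$a$, we have $\theta\le2^{16}k^2\gamma^2L/a^2\le\beta$. Since
  $x_i\le e^{-L}$ on the support of~$u_v$, Lemma~\ref{lem:walk}(iii)
  and~\eqref{eq:uv} give
  \[
    \ln\E e^{\pm\beta Y}\le\tfrac32k\beta^2s\,e^{-L/2}
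    \le\exp(-\Omega(\nu^{1/8})).
  \]
  Therefore $\E[\cosh(\beta Y)-1]\le\exp(-\Omega(\nu^{1/8}))$. Finally,
  $|Y|>t_0$ implies
  \[
    e^{\theta|Y|}\le e^{\beta|Y|}
    \le\frac{2(\cosh(\beta Y)-1)}{(1-e^{-\beta t_0})^2}
    \le O(\nu^4)\,(\cosh(\beta Y)-1),
  \]
  which proves~\eqref{eq:tail}.
\end{proof}

\section{Size of the branch-and-bound tree}\label{sec:tree}

\subsection{Polynomial upper bounds}

We can now combine the results of the two preceding sections.

\begin{theorem}\label{thm:main}
  There is an absolute constant~$c$ with the following property. Fix
  $m\ge2$, $\ell\ge1$, and $\alpha\ge0$. Let $X\subseteq\{0,1\}^n$ have
  edge length at most~$\ell$, let $b$ be arbitrary, and let
  $C=\bar C+\sigma G$ have spread~$\kappa$. Then, with high probability
  and simultaneously for all choices of branching variables, best-bound
  search solves Problem~\eqref{RS} with at most
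  \begin{itemize}
  \item[(a)] $n^{c\,\ell^2m}$ nodes, if $\kappa\le\alpha$,
  \item[(b)] $n^{c\,\ell^2m^3(1+\alpha)}$ nodes, if
    $\kappa\le\alpha\sqrt{\ln n}$.
  \end{itemize}
  For Problem~\eqref{R}, the same bounds apply to the total number of
  calls to the oracle for~\eqref{P}, if the relaxations are solved by
  Algorithm~\textnormal{\texttt{SD}} of~\cite{BBDR} without dropping
  vertices.
\end{theorem}
\begin{proof}
  Scale the data so that $\sigma=1$. Let $d=m-1$, and choose $a$ as in
  Lemma~\ref{lem:hit} for the parameters
  \[
    (r,\gamma,\gamma_0)=
    \begin{cases}
      (2,\;8\sqrt m,\;\alpha\sqrt m)&\text{in case (a)},\\
      (d,\;(8+\alpha)\sqrt m,\;0)&\text{in case (b)}.
    \end{cases}
  \]
  Then $a$ is at most an absolute constant times $\ell^2m$ or
  $\ell^2m^3(1+\alpha)$, respectively. We will find a set of at most
  $e^{K+2}$ points of~$X$ that meets every branched node. The nodes at a
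  given depth are disjoint, and branched nodes have depth less than~$n$.
  So the tree has at most $2ne^{K+2}+1\le n^{a+2}$ nodes. If
  $\max_PH\le K$, we can take $X$ itself, so we assume $\max_PH>K$.

  Let $\mathcal B$ consist of the pairs $(\lambda,C)$ such that all
  entries of~$G$ have absolute value at most $2\sqrt\nu$, the vector
  $w=C^\top\lambda$ is regular, and no $v\in X$ satisfies
  \begin{equation}\label{eq:dominate}
    Cv\le Cy(w)+\eps\one .
  \end{equation}
  Fix $\lambda$ and condition on $(w,Cy)$. The entries of $BZ\Pi$
  in~\eqref{eq:cond} are centered Gaussians of variance at most one. If
  some entry of~$\tilde G$ exceeds $4\sqrt\nu$ in absolute value, then
  $\mathcal B$ therefore has conditional probability at most~$2n^{-2}$.
  Otherwise, the matrix~$M$ in~\eqref{eq:split} is the sum of a matrix
  with column norms at most $\kappa\sqrt m$, coming from~$\bar C$, and a
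  matrix of rank at most two with column norms at most $8\sqrt{m\nu}$,
  coming from~$\tilde G$. In case~(a), we take these as $M_0$ and~$M_1$.
  In case~(b), we take $M_0=0$ and $M_1=M$. By~\eqref{eq:split}, the
  point provided by Lemma~\ref{lem:hit} satisfies~\eqref{eq:dominate}.
  The conditional probability of~$\mathcal B$ is thus~$o(1)$, uniformly.
  By Lemmas~\ref{lem:regular} and~\ref{lem:cond}, we may assume from now
  on that the event of Lemma~\ref{lem:regular} holds and that
  \eqref{eq:dominate} has a solution for every multiplier.

  Suppose first that~\eqref{CE} is feasible. Let $\lambda$ be a
  multiplier, with $w$, $y$, and~$z$ as in~\eqref{eq:kkt}. A
  solution~$v$ of~\eqref{eq:dominate} has $Cv+b\le Cy+b'\le z\one_O$, so
  that $\opt\le z$. Every branched node hence contains a point~$x$ with
  $Cx+b\le z\one_O$. Multiplying by~$\lambda$ and using~\eqref{eq:kkt},
  we obtain
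  \begin{equation}\label{eq:cheap}
    w^\top x\le w^\top y+\lambda^\top(b'-b)\le w^\top y+2\eps .
  \end{equation}
  If~\eqref{CE} is infeasible, separation yields some
  $\lambda\in\Delta$ that vanishes on~$O$ and satisfies
  $\lambda^\top(Cx+b')>0$ for all $x\in Q$. Set $w=C^\top\lambda$ and
  $y=y(w)$. Every branched node contains a point~$x$ with
  $\lambda^\top(Cx+b)\le0$, and~\eqref{eq:cheap} holds again. In either
  case, the node also has a vertex satisfying~\eqref{eq:cheap}. By
  Lemma~\ref{lem:basic}, there are at most $e^{K+2}$ such vertices, as
  required.

  It remains to count oracle calls, for which we use the edge direction
  argument of Onn and Rothblum~\cite{OR}. In each iteration, \texttt{SD}
  minimizes a subgradient of~$f$ over the current node. Except in the
  last iteration, it obtains a vertex that it has not stored before. If
  $\max_PH\le K$, there are thus $O(n^a)$ calls per node. Otherwise,
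  note that each subgradient has the form $w=C^\top\lambda$ with
  $\lambda\in\Delta$. The optimal face of the node is determined by the
  signs of $w^\top u$ for $u\in\mathcal D$, and an arrangement of
  $O(n^\ell)$ hyperplanes in~$\Delta$ has $O(n^{\ell(m-1)})$ sign
  patterns. By Lemma~\ref{lem:regular}(i), each optimal face has
  dimension less than~$2m$. Being a 0/1 polytope, it has at most
  $2^{2m}$ vertices. So each node needs $O(n^{\ell(m-1)})$ calls.
\end{proof}

\begin{remark}
  The implementation in~\cite{BBDR} uses plain depth first search, which
  Theorem~\ref{thm:main} does not cover. The theorem does extend to
  depth first search with iterative deepening~\cite{Korf}. There, each
  pass repeats the earlier branching decisions and raises the cutoff to
  the smallest bound discarded in the previous pass. The cutoff never
  exceeds~$\opt$, so that the bounds are at most squared.
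\end{remark}

\subsection{The necessary amount of noise}

For costs in~$[0,1]$, Theorem~\ref{thm:main}(b) gives polynomial trees
whenever $\sigma\ge1/(\alpha\sqrt{\ln n})$, with an exponent that is
linear in~$\alpha$. The following adaptation of Jeroslow's parity
example~\cite{Jeroslow} shows that this dependence cannot be improved.

\begin{theorem}\label{thm:noise}
  Fix integers $m\ge2$ and $t\ge1$, and let
  $\sigma\le1/((16t+9)\sqrt{\ln n})$. There is a spanning tree instance
  of~\eqref{R} on a multigraph with $n$ edges, with
  $\bar C\in\{0,1\}^{m\times n}$ and $b=0$, such that with high
  probability every completed branch-and-bound tree has $\Omega(n^t)$
  nodes.
\end{theorem}
\begin{proof}
  Take a path of length $2t+1$ and replace each edge by a bundle of $2p$
  parallel edges, where $p:=\lfloor n/(4t+2)\rfloor$. Add loops to reach
  $n$ edges. Let $\chi\in\{\pm1\}^n$ assign each sign to $p$ edges of
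  every bundle. The first row of~$\bar C$ is $(\one+\chi)/2$, and all
  other rows are $(\one-\chi)/2$. With high probability, the entries
  of~$G$ are bounded by $2\sqrt\nu$, and then
  \[
    \Big|f(x)-\frac{2t+1}2-\frac{|\chi^\top x|}2\Big|
    \le2\sigma(2t+1)\sqrt\nu<\frac14\qquad\forall\,x\in P.
  \]
  For $x\in X$, the number $\chi^\top x$ is odd. Every node containing a
  point with $\chi^\top x=0$ thus has a bound below~$\opt$ and must be
  branched.

  Branching on a fractional variable produces two non-empty nodes.
  Consider a node in which at most $t$ variables have been fixed to one
  and at most $p-1$ to zero. At least $t+1$ bundles still offer both
  signs, so the node contains a point with $\chi^\top x=0$. All such
  sequences of branching decisions hence occur in the tree, which has at
  least $\binom{p-1+t}{t}=\Omega(n^t)$ nodes.
\end{proof}

For fixed $m\ge2$ and costs in~$[0,1]$, best-bound search therefore has
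a polynomial bound on its tree size, valid with high probability for all
matroids, if and only if $\sigma=\Omega(1/\sqrt{\log n})$. The same
construction shows that some assumption on the edge length is needed.

\begin{example}
  In the instance of Theorem~\ref{thm:noise}, replace each variable by
  $q:=\lceil\ln^2n\rceil$ copies that must all agree, and perturb the
  costs of all copies with a constant~$\sigma$. The edge length
  becomes~$2q$. After division by~$q$, this is the original instance
  with noise $\sigma/\sqrt q=o(1/\sqrt{\ln n})$. So even for two
  scenarios and constant noise, no polynomial bound holds for sets of
  edge length~$O(\log^2n)$.
\end{example}

\subsection{The dependence on the number of scenarios}

The relaxation~\eqref{CE} also leads to lower bounds. If $K$ is small
enough, its optimizer is better than all binary solutions, and the tree
has to exhaust almost all of its entropy before this can be verified.

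\begin{theorem}\label{thm:scen}
  Fix $m\ge2$ and $\delta\in(0,\frac12)$. Let $n$ be even, and let $X$
  be the set of spanning trees of a path of length $n/2$ whose edges are
  all doubled. Let $C=G$ and $b=0$. Then, with high probability, every
  completed branch-and-bound tree for~\eqref{R} has at least
  $n^{m-1-2\delta}$ leaves.
\end{theorem}
\begin{proof}
  We use Section~\ref{sec:entropy} with $\ell=2$, $d=m-1$, and
  $a=2(d-\delta)$. For regular~$w$, let $u_i\in\{0,\pm1\}^n$ exchange
  the cheaper edge of the $i$-th pair for the other one, and set
  $\omega_i:=w^\top u_i\ge0$ and $\theta:=2\tau$. The point $y=y(w)$
  puts the weight
  \[
    p_i=\frac1{1+e^{\omega_i/\theta}}\le\frac12
  \]
  on the more expensive edge, and $\sum_ip_i\le\sum_ih(p_i)=K/2$. Let
  $\xi_i\in\{0,1\}$ be independent with means~$p_i$. The probability of
  the value taken by~$\xi_i$ is
  \begin{equation}\label{eq:bern}
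    \exp\big(-h(p_i)-(\xi_i-p_i)\,\omega_i/\theta\big).
  \end{equation}
  The $\xi_i$ define a random spanning tree, which equals $v\in X$ with
  probability $\exp(-K/2-w^\top(v-y)/\theta)$.

  \medskip\noindent\emph{Step 1: properties of the multiplier.} For
  fixed~$\lambda$ and $w=C^\top\lambda$, the $\omega_i$ are absolute
  values of independent $N(0,2\|\lambda\|^2)$ variables. We apply
  Chernoff bounds, with failure probability $e^{-\Omega(\nu^2)}$, on an
  $n^{-2}$-net of~$\Delta$. Together with Lemma~\ref{lem:regular}, this
  shows that with high probability, for all $\lambda\in\Delta$, the
  vector~$w$ is regular and
  \begin{equation}\label{eq:counts}
    |\{i\mid\omega_i\le\nu^2/n\}|\ge\nu^{3/2},\qquad
    |\{i\mid\omega_i\le\nu^4/n\}|\le\nu^5 .
  \end{equation}
  The first inequality forces $\theta\le\nu^2/n$, since $H(y)=O(\nu)$.
  By the second, all but $\nu^5$ of the $p_i$ are then at most
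  $e^{-\nu^2}$. The indices with $p_i<\nu^{-7}$ therefore contribute
  $o(1)$ to $\sum_ip_i\ln^2(e/p_i)$. Using $h(p_i)\le p_i\ln(e/p_i)$ and
  $\omega_i/\theta\le\ln(1/p_i)$, we obtain $\max_ip_i\ge\nu^{-7}$ and
  \begin{equation}\label{eq:light}
    \sum_ip_i\Big(\frac{\omega_i}\theta\Big)^2\le\nu^{1.1},\qquad
    \sum_{i\in F}h(p_i)\le8\,p(F)\ln\nu+1
  \end{equation}
  for all index sets~$F$, where $p(F):=\sum_{i\in F}p_i$.

  By~\eqref{eq:kkt}, a multiplier maximizes
  $\lambda^\top b'+\min_{x\in Q}\lambda^\top Cx$ over~$\Delta$. This
  function differs from $\psi(\lambda):=\min_{x\in P}\lambda^\top Cx$ by
  at most $2\eps+\tau K=o(1)$. Now $\psi$ is a sum of $n/2$ independent,
  identically distributed functions with integrable Lipschitz constants
  and mean $-\|\lambda\|/\sqrt\pi$. So $2\psi/n$ converges to this mean
  uniformly in probability. The limit has the unique
  maximizer~$\one/m$. Moreover, the spectral norm of~$G$ is at most
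  $2\sqrt n$ with high probability. Hence, with high probability, a
  multiplier exists and satisfies~\eqref{eq:counts} as well as
  \begin{equation}\label{eq:interior}
    \min_j\lambda_j\ge\frac1{2m},\qquad\|Cy\|\le2\sqrt n\,\|y\| .
  \end{equation}

  \medskip\noindent\emph{Step 2: conditional estimates.} Fix $\lambda$
  and condition on $(w,Cy)$, where $w$ is regular and \eqref{eq:counts}
  and~\eqref{eq:interior} hold. With the notation of~\eqref{eq:split},
  set $a_i:=(M+Z\Pi)u_i\in\R^d$. We claim that, with high probability,
  \begin{itemize}
  \item[(A)] no $v\in X$ satisfies $C(v-y)\le2\theta\nu^{0.95}\one$,
  \item[(B)] $\sum_ip_i\|a_i\|^2\le\nu^{1.1}$,
  \item[(C)] if $p(F)\ge\nu^{0.9}$, then
    $\{\sum_{i\in F}\beta_ia_i\mid|\beta_i|\le p_i\}$ contains the ball
    of radius $\nu^{0.6}$ around the origin.
  \end{itemize}
  We have $\one^\top y=n/2$ and $n/4\le\|y\|^2\le n/2$, which implies
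  \begin{equation}\label{eq:angle}
    \|\Pi u\|^2\ge\tfrac12\|u\|^2\qquad\text{whenever }\one^\top u=0.
  \end{equation}

  A point~$v$ violating~(A) has
  $-\theta K/2\le w^\top(v-y)\le2\theta\nu^{0.95}$, and there are at most
  $\exp(K/2+2\nu^{0.95})=n^{d-\delta+o(1)}$ points with this property.
  The lower estimate and the count both follow from the formula for the
  probability of~$v$. Since $\lambda^\top C(v-y)=w^\top(v-y)$,
  \eqref{eq:interior} shows that a violation requires
  $\|C(v-y)\|=O(\theta\nu)=O(\nu^3/n)$. We have $\|v-y\|\ge\nu^{-7}$, so
  by~\eqref{eq:angle} this event has probability at most
  $n^{-d+o(1)}$. The union bound gives~(A).

  The formula for~$\tilde G$ and~\eqref{eq:interior} yield
  $\|\tilde Gu_i\|\le\sqrt m\,\omega_i+4$. Thus
  $\E\|a_i\|^2=O(1+\omega_i^2)$, and (B) follows from~\eqref{eq:light}
  and Markov's inequality.

  By~\eqref{eq:angle}, the Gram matrix of the vectors $\Pi u_i$
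  dominates the identity. We can therefore write $a_i=a_i'+g_i$, where
  the $g_i$ are standard Gaussian vectors that are independent of each
  other and of all~$a_i'$. Condition on the~$a_i'$. For a fixed unit
  vector~$\zeta$, Hoeffding's inequality shows that the indices with
  $|\zeta^\top a_i|\le2\nu^{-0.2}$ have $p$-weight $O(\nu^{0.8})$,
  except with probability $\exp(-\Omega(\nu^{0.6}))$. So this holds for
  all~$\zeta$ in a $\nu^{-2}$-net of the unit sphere. By~(B), the
  indices with $\|a_i\|>\nu$ have $p$-weight at most one. For all unit
  vectors~$\zeta$ and all~$F$ as in~(C), it follows that
  \[
    \sum_{i\in F}p_i|\zeta^\top a_i|
    \ge\big(\nu^{0.9}-O(\nu^{0.8})\big)\,\nu^{-0.2}\ge\nu^{0.6}.
  \]
  The left-hand side is the support function of the set in~(C), which
  proves the claim.

  We apply Lemma~\ref{lem:cond} to the pairs $(\lambda,C)$ that satisfy
  \eqref{eq:counts} and~\eqref{eq:interior} but violate one of (A)--(C).
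  With Step~1, this shows that with high probability there is a
  multiplier having all of these properties.

  \medskip\noindent\emph{Step 3: counting leaves.} Fix such an instance
  and any completed tree. As $\lambda>0$, the entries of~$Cy$ differ by
  at most $\eps\le\theta$, by~\eqref{eq:kkt}. So (A) implies
  \begin{equation}\label{eq:gap}
    \opt>f(y)+\theta\nu^{0.95}.
  \end{equation}
  Follow the random spanning tree given by the~$\xi_i$ from the root to
  a leaf, and let $I$ be the set of pairs fixed on the way. Each
  branching reveals one new variable~$\xi_i$. By orthogonality of
  martingale increments, (B), \eqref{eq:light}, and Chebyshev's
  inequality, the leaf satisfies
  \begin{equation}\label{eq:typical}
    \Big\|\sum_{i\in I}(\xi_i-p_i)a_i\Big\|\le\nu^{0.6},\qquad
    \Big|\sum_{i\in I}(\xi_i-p_i)\frac{\omega_i}\theta\Big|\le\nu^{0.6}
  \end{equation}
  with probability $1-o(1)$.

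  Suppose that such a leaf has $p(I^c)\ge\nu^{0.9}$. Choose
  $F\subseteq I^c$ with $\nu^{0.9}\le p(F)\le\nu^{0.9}+1$. By~(C), there
  are $\beta_i\in[-p_i,p_i]$ with
  $\sum_{i\in F}\beta_ia_i=-\sum_{i\in I}(\xi_i-p_i)a_i$. The point
  \[
    x:=y+\sum_{i\in I}(\xi_i-p_i)u_i+\sum_{i\in F}\beta_iu_i
  \]
  belongs to the leaf. By~\eqref{eq:split}, it satisfies
  $C(x-y)=w^\top(x-y)\,\one$. Using $p_i\omega_i\le\theta h(p_i)$
  and~\eqref{eq:light}, we get
  \[
    f(x)-f(y)=w^\top(x-y)
    \le\theta\Big(\nu^{0.6}+\sum_{i\in F}h(p_i)\Big)\le\theta\nu^{0.95}.
  \]
  By~\eqref{eq:gap}, the bound of the leaf is then below~$\opt$, which
  is impossible.

  Every leaf satisfying~\eqref{eq:typical} thus has $p(I^c)<\nu^{0.9}$,
  and hence $\sum_{i\in I}h(p_i)\ge K/2-o(\nu)$ by~\eqref{eq:light}.
  According to~\eqref{eq:bern} and~\eqref{eq:typical}, it is reached
  with probability at most $n^{-(d-\delta)+o(1)}$. As these leaves have
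  total probability $1-o(1)$, there are at least $n^{d-2\delta}$ of them.
\end{proof}

\section{Conclusion}\label{sec:concl}

For a fixed number of scenarios, we have determined how much Gaussian
noise makes branch-and-bound polynomial, with high probability, on
robust matroid problems with costs in~$[0,1]$. A standard deviation of
order $1/\sqrt{\log n}$ is sufficient for best-bound search, and it is
necessary for all strategies that branch on fractional variables. For
constant noise, the best possible bound on the number of nodes is
$n^{\Theta(m)}$. The algorithm needs nothing but an oracle for the
certain problem, and the analysis uses nothing about that problem but
the length of the edges of its polytope.

Several questions remain open. We do not know whether the expected
number of nodes is polynomial, or whether plain depth first search
admits a similar bound. Our conditioning argument relies on the
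rotational invariance of the Gaussian distribution, so that other kinds
of noise require new ideas. Finally, the polytopes of the shortest path,
assignment, and traveling salesman problems have long edges. The results
above do not apply to them, and it would be interesting to determine
their smoothed tree sizes.

\begin{thebibliography}{99}
\small

\bibitem{ABV} H.~Aissi, C.~Bazgan, and D.~Vanderpooten.
Min--max and min--max regret versions of combinatorial optimization problems: a survey.
\emph{European Journal of Operational Research}, 197, 2009.

\bibitem{AOV} N.~Anari, S.~Oveis~Gharan, and C.~Vinzant.
Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids.
In \emph{Proceedings of FOCS}, 2018.

\bibitem{AW} J.-M.~Aza\"is and M.~Wschebor.
\emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.

\bibitem{Bansal} N.~Bansal.
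On a generalization of iterated and randomized rounding.
In \emph{Proceedings of STOC}, 2019.

\bibitem{BN} N.~Bansal and V.~Nagarajan.
Approximation-friendly discrepancy rounding. arXiv:1512.02254, 2016.

\bibitem{BH} A.~Barvinok and J.~A.~Hartigan.
Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes.
\emph{Advances in Applied Mathematics}, 45, 2010.

\bibitem{BV} R.~Beier and B.~V\"ocking.
Typical properties of winners and losers in discrete optimization.
\emph{SIAM Journal on Computing}, 35, 2006.

\bibitem{BBDR} E.~Bettiol, C.~Buchheim, M.~De~Santis, and F.~Rinaldi.
An oracle-based framework for robust combinatorial optimization. arXiv:2201.01077, 2022.

\bibitem{BDHT} S.~Borst, D.~Dadush, S.~Huiberts, and S.~Tiwari.
On the integrality gap of binary integer programs with Gaussian data.
\emph{Mathematical Programming}, 197, 2023.

\bibitem{BDM} S.~Borst, D.~Dadush, and D.~Mikulincer.
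Integrality gaps for random integer programs via discrepancy.
In \emph{Proceedings of SODA}, 2023.

\bibitem{Buchheim} C.~Buchheim.
A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization.
\emph{Discrete Applied Mathematics}, 285, 2020.

\bibitem{CVZ} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen.
Dependent randomized rounding via exchange properties of combinatorial structures.
In \emph{Proceedings of FOCS}, 2010.

\bibitem{DDM} S.~S.~Dey, Y.~Dubey, and M.~Molinaro.
Branch-and-bound solves random binary IPs in poly$(n)$-time.
\emph{Mathematical Programming}, 200, 2023.

\bibitem{DDMlower} S.~S.~Dey, Y.~Dubey, and M.~Molinaro.
Lower bounds on the size of general branch-and-bound trees.
\emph{Mathematical Programming}, 198, 2023.

\bibitem{DKS} I.~Doron-Arad, A.~Kulik, and H.~Shachnai.
Lower bounds for matroid optimization problems with a linear constraint.
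In \emph{Proceedings of ICALP}, 2024.

\bibitem{DF} M.~E.~Dyer and A.~M.~Frieze.
Probabilistic analysis of the multidimensional knapsack problem.
\emph{Mathematics of Operations Research}, 14, 1989.

\bibitem{EG} L.~C.~Evans and R.~F.~Gariepy.
\emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{HO} N.~J.~A.~Harvey and N.~Olver.
Pipage rounding, pessimistic estimators and matrix concentration.
In \emph{Proceedings of SODA}, 2014.

\bibitem{Janson} S.~Janson.
\emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{Jeroslow} R.~G.~Jeroslow.
Trivial integer programs unsolvable by branch-and-bound.
\emph{Mathematical Programming}, 6, 1974.

\bibitem{Korf} R.~E.~Korf.
Depth-first iterative-deepening: an optimal admissible tree search.
\emph{Artificial Intelligence}, 27, 1985.

\bibitem{KY} P.~Kouvelis and G.~Yu.
\emph{Robust Discrete Optimization and Its Applications}. Kluwer, 1997.

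\bibitem{Lueker} G.~S.~Lueker.
On the average difference between the solutions to linear and integer knapsack problems.
In \emph{Applied Probability -- Computer Science: The Interface}, volume~1. Birkh\"auser, 1982.

\bibitem{OR} S.~Onn and U.~G.~Rothblum.
Convex combinatorial optimization.
\emph{Discrete \& Computational Geometry}, 32, 2004.

\bibitem{ST} D.~A.~Spielman and S.-H.~Teng.
Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time.
\emph{Journal of the ACM}, 51, 2004.

\end{thebibliography}

\end{document}
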